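# Relative Causal Effects in Fixed-Rank Tensor Completion: A Sharp log log N Threshold for Control Outcomes with Heterogeneous Symmetric Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many control outcomes are needed to estimate a relative treatment effect at the parametric rate. As in the work of Auerbach, Slawski, and Zhang, the log outcomes of $N$ units form a low-rank tensor plus independent errors with Bernstein tails. The error distributions may vary from cell to cell. We assume a fixed known rank, a fixed number of periods, bounded nondegenerate unit factors, well-spread unknown loadings, and positive fractions of treated and never-treated units. Let $p$ be the number of control measurements per unit. For symmetric errors, we prove that the minimax error for the noise-free relative effect is of order $N^{-1/2}+\exp\{-2^{(1+o(1))p}\}$. For any fixed $\eta>0$, root-$N$ estimation is therefore possible when $p\ge(1+\eta)\log_2\log N$. No polynomial rate is possible when $p\le(1-\eta)\log_2\log N$, even for Gaussian errors with variances in $[1/2,1]$. Without symmetry, the root-$N$ threshold is $\log N/(2\log\log N)$. Neither threshold depends on the rank.

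## 1 Introduction

This paper asks how much control outcomes can improve the evaluation of a policy. Our motivation is the study of COVID-19 mandates by Auerbach, Slawski, and Zhang [1]. They arrange log fatalities and several control outcomes as a tensor, complete the tensor, and exponentiate the imputations to estimate the percent change in fatalities. Their theorem shows that the error of the completed tensor falls roughly with the square root of the number of outcomes. It leaves open how accurately the percent change itself can be estimated.

The two questions differ because of the exponential. Errors that cancel across units on the log scale no longer cancel once they are exponentiated. The resulting bias depends on the error distributions, and these may be different for every unit, period, and outcome. Each new measurement then brings a new unknown distribution, and collecting more units does not remove the bias.

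Our main finding is that control outcomes remove this bias very quickly, at a speed that can be determined. With symmetric errors, each measurement nearly doubles the degree of the polynomials in a unit's factors that can be estimated without bias. This holds at every fixed rank when the loadings are well spread, and the variance stays bounded. The bias then falls doubly exponentially. A lower bound shows that no estimator does better than doubling, even if every error is known to be Gaussian.

The argument has three sections. Section 2 describes the estimator and states the lower and upper bounds. Section 3 computes what finitely many measurements of one factor leave unidentified. Section 4 discusses limitations. The proofs are in the Appendix.

## 2 Estimating Relative Effects with Control Outcomes

Low-rank imputation of counterfactuals grew out of synthetic controls [2] and matrix completion [3]. For $T$ periods, $K$ outcomes, rank $r$, and uniformly sampled entries, Theorem 1 of [1] bounds the root mean squared error of the completed tensor by a multiple of $\sqrt{r\log N/(TK)}$ when $N\ge TK$. Sun, Ben-Michael, and Feller [4] give bias bounds for synthetic controls that decay polynomially in $K$. Bordino, Berrett, and Klopp [5] obtain upper and local minimax lower bounds for bilinear forms of the target slice under i.i.d. Gaussian errors, matching up to rank and logarithmic factors. These results concern entries or linear functionals.

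Nonlinear averages are studied in the literature on incidental parameters. Bonhomme, Jochmans, and Weidner [6] allow $N$ to be any fixed power of the panel length, in likelihood models with boundedly many nuisance parameters per unit. Beyhum et al. [7] obtain faster than polynomial bias decay in models with a specified likelihood. Classical identification results for repeated measurements require errors independent of the latent variable [8] or injectivity conditions [9]. We assume neither.

The closest precedent is the binomial mixture problem of Tian, Kong, and Valiant [10], where $p$ coin flips per unit reveal $p$ moments. Our treatment of errors without symmetry builds on that fact and on unbiased product estimators [11]. Our lower bounds use the moment-matching method of [12, 13]. The main new steps are a transfer of moment-matching priors to Gaussian errors (Lemma 1) and an estimator with bounded variance and doubly exponentially small bias at any fixed rank (Lemma 2).

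To set up the problem, unfold the tensor into a matrix with $N$ rows, $p=T(K-1)$ control columns, and $T$ target columns:
$$X_{ij}=\langle a_i,b_j\rangle+\epsilon_{ij},\qquad a_i,b_j\in\mathbb R^r,\qquad j=1,\dots,p+T.$$
The control columns are fully observed. The target entry $X_{i,p+t}=\log Y^0_{it}$ is the untreated log outcome. It is missing when $(i,t)$ belongs to the treated set $\mathcal M$, where we see $Y^1_{it}$ instead. With $\theta_{it}=\langle a_i,b_{p+t}\rangle$, define
$$\Delta=\frac1{|\mathcal M|}\sum_{(i,t)\in\mathcal M}\frac{Y^0_{it}-Y^1_{it}}{Y^1_{it}},\qquad 
\Delta^*=\frac1{|\mathcal M|}\sum_{(i,t)\in\mathcal M}\frac{e^{\theta_{it}}-Y^1_{it}}{Y^1_{it}}.$$
The realized effect $\Delta$ is the estimand of [1]. The noise-free effect $\Delta^*$ is the value their method would return if it recovered the signal exactly. We study $\Delta^*$ first and return to $\Delta$ in Subsection 2.4.

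### 2.1 Combining measurements of a single factor

For intuition, consider one unit with independent measurements $X_j=\theta+\epsilon_j$, $j\le p$. Exponentiating the average works poorly. With standard normal errors, $\mathbb Ee^{\bar X}=e^{\theta+1/(2p)}$, so a bias of order $N^{-1/2}$ requires $p\gtrsim\sqrt N$. Products do better, since $X_1\cdots X_d$ is unbiased for $\theta^d$ whenever $d\le p$.

Symmetry gives much more. If $y$ is symmetric about $\theta$, then $y$ and $2\theta-y$ are exchangeable and average to $\theta$. The binomial theorem gives
$$\theta^d=2^{-d}\sum_{m=0}^d\binom dm\mathbb E\left[y^{\max(m,d-m)}(2\theta-y)^{\min(m,d-m)}\right].$$
Expanding the last factor yields universal coefficients $\kappa_{dl}$ with
$$\theta^d=\sum_{0\le l\le d/2}\kappa_{dl}\,\theta^l\,\mathbb E y^{d-l},\qquad \sum_l|\kappa_{dl}|\le3^{d/2}.\tag{1}$$
The same binomial splitting underlies the maximally flat filters of wavelet theory [14].

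By (1), one measurement halves the power of $\theta$ that remains to be estimated. For example, $(3X_1^2X_2-X_1^3)/2$ is unbiased for $\theta^3$. By induction, $p$ measurements give an unbiased polynomial estimator of $\theta^d$ for every $d<2^p$.

### 2.2 Combining control outcomes with unknown loadings

At higher rank, different columns measure different linear forms in $a_i$. Grouping $r$ columns into one measurement of $\theta_{it}$ would reach only degree $2^{p/r}$. We avoid this loss by writing a polynomial as a sum of terms, each divisible by a high power of one column's linear form. Each term then spends one column and nearly halves its degree.

The estimator has three steps.

1. Split the never-treated units at random into groups $H_1$ and $H_2$. Use $H_1$ to select disjoint sets $I,J$ of $r$ control columns each. With the columns in $J$ as instruments [15], regress the other columns on those in $I$. This gives coefficients $\tilde c_j$ from $H_1$ and $\hat c_j$ from $H_2$.
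2. From the $\tilde c_j$, build a polynomial $F_t$ in the remaining control columns that is nearly unbiased for $e^{\theta_{it}}$ when the $\tilde c_j$ are correct.
3. Correct to first order for the error in $\tilde c_j$:

$$\widehat Y_{it}=F_t(X_i)\left\{1+\langle\hat c_{p+t}-\tilde c_{p+t},X_{iI}\rangle\right\}-\sum_j\partial_jF_t(X_i)\,\langle\hat c_j-\tilde c_j,X_{iI}\rangle.\tag{2}$$

We estimate $\Delta^*$ by substituting $\widehat Y_{it}$ for $e^{\theta_{it}}$. Appendix B gives the details.

### 2.3 The number of control outcomes needed has a sharp threshold

Fix known constants $r,T\ge1$, $\beta,\nu\ge1$, and $L\ge8r$. We make four assumptions.

**(A1)** The errors are independent with mean zero, and $\mathbb E\epsilon_{ij}^{2m}\le\frac12(2m)!\,\beta^{2m-2}\nu^2$ for all $m\ge1$.

**(A2)** The set $\mathcal M$ and the values $Y^1_{it}\in[1/L,L]$ are fixed. At least $N/L$ units are treated in some period, and at least $N/L$ are never treated.

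**(A3)** All $a_i$ and $b_j$ lie in the unit ball. The average of $a_ia_i^\top$ over never-treated units has smallest eigenvalue at least $1/L$.

**(A4)** For every $q\le p$ and $\delta>0$, each ball of radius $\delta$ contains at most $L(\delta^rq+q^{2/3})$ of the loadings $b_1,\dots,b_q$.

Assumption (A1) is the formal error assumption of [1], which permits a different distribution in every cell. Assumptions (A2) and (A3) permit staggered adoption and selection on the factors. Assumption (A4) says that the control loadings are spread out. By the Vapnik–Chervonenkis inequality, almost every i.i.d. sequence from a bounded density on the unit ball satisfies it for some finite $L$. We take $L$ large enough that an infinite sequence satisfying (A4) exists.

We consider three nested classes of errors:

- **ind** contains all errors satisfying (A1).
- **sym** additionally requires each error to be symmetric about zero.
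- **gauss** requires each error to be Gaussian with variance in $[1/2,1]$.

For a class $\mathsf C$, the minimax error $R_{\mathsf C}$ is the infimum of those $x$ for which some estimator satisfies $\mathbb P(|\widehat\Delta-\Delta^*|>x)\le1/10$ for all admissible factors, loadings, and errors. Thus $R_{\rm gauss}\le R_{\rm sym}\le R_{\rm ind}$. The positive constants $c,C$ depend only on $r,T,\beta,\nu,L$, and on $\eta$ where it appears.

**Theorem 1.** *Under (A1)–(A4), for $N\ge C$ and every $p\ge1$,*
$$R_{\mathsf C}\ge c\left(N^{-1/2}+D^{-D}\right),\qquad 
D=\begin{cases}p+1,&\mathsf C={\rm ind},\\ 2^p,&\mathsf C={\rm sym},\ {\rm gauss}.\end{cases}$$
*The bound also holds if $b_1,\dots,b_p$ are any fixed, known vectors in the unit ball.*

**Theorem 2.** *Let $\eta\in(0,1)$. Under (A1)–(A4), for $N,p\ge C$,*
$$R_{\mathsf C}\le C\left(N^{-1/2}+D^{-D}\right),\qquad 
D=\begin{cases}(1-\eta)p,&\mathsf C={\rm ind},\\ 2^{(1-\eta)p},&\mathsf C={\rm sym},\ {\rm gauss}.\end{cases}$$
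*If $r=1$ and (A4) is replaced by $\min_{j\le p}|b_j|\ge1/L$, the bound holds for sym and gauss with $D=2^{p-C}$.*

To interpret the theorems, compare $D\log D$ with $\frac12\log N$. This gives the following thresholds.

**Corollary.** *Assume (A1)–(A4), fix $\eta\in(0,1)$, and let $N\to\infty$. Put*
$$\tau_{\rm ind}=\frac{\log N}{2\log\log N},\qquad \tau_{\rm sym}=\tau_{\rm gauss}=\log_2\log N.$$
*If $p\ge(1+\eta)\tau_{\mathsf C}$, then $R_{\mathsf C}\asymp N^{-1/2}$. If $1\le p\le(1-\eta)\tau_{\mathsf C}$, then $\sqrt N R_{\mathsf C}\to\infty$, and for sym and gauss we even have $R_{\mathsf C}\ge N^{-o(1)}$.*

For the last assertion, note that $D=2^p\le(\log N)^{1-\eta}$ implies $D\log D=o(\log N)$. In the rank-one case of Theorem 2, the same comparison places the threshold at $\log_2(\log N/\log\log N)+O(1)$.

Both thresholds are $o(\log N)$. The relative effect can therefore be estimated at the parametric rate with so few outcomes that the tensor error bound of [1] does not tend to zero. The corollary also shows that assuming normality in addition to symmetry does not change the threshold to first order.

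### 2.4 Extending the bounds to the realized effect

The realized effect $\Delta$ depends on the errors in the missing cells. Under (A1)–(A4) alone it cannot be estimated consistently, because the variances of those errors can be changed without changing the law of the data. We therefore link them to the observed cells.

**(A5)** For each $t$, the mean $\mathbb E\exp(\epsilon_{i,p+t})=m_t$ does not depend on $i$, and $\mathbb E\exp(2\epsilon_{i,p+t})\le L$.

The factors $m_t$ are unknown. Since $Y^1$ is held fixed, (A1) and (A5) apply conditionally on the treated outcomes.

**Proposition 1.** *If (A5) is added, Theorems 1 and 2 and the Corollary hold with $\Delta$ in place of $\Delta^*$.*

## 3 An Evaluation of What Finitely Many Outcomes Identify

The term $D^{-D}$ in Theorem 1 reflects a failure of identification. With a single factor, we can measure this failure for every continuous transformation, including its leading constant.

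Let a *population* be a distribution over unit types. A type consists of $\theta\in[-1,1]$ and $p$ error distributions from class $\mathsf C$. Given its type, a unit reports independent measurements $X_j=\theta+\epsilon_j$, $j\le p$. Let $W_{\mathsf C}(g)$ be the supremum of the difference in $\mathbb Eg(\theta)$ between two populations with the same law of $X$. Let $E_D(g)$ be the uniform distance on $[-1,1]$ from $g$ to the polynomials of degree less than $D$.

**Theorem 3.** *There is an absolute constant $C$ such that, for every $p\ge1$ and every continuous $g$,*
$$W_{\rm ind}(g)=2E_{p+1}(g),\qquad 
\frac{2E_{2^p}(g)}{1+Cp^22^{-p}}\le W_{\rm gauss}(g)\le W_{\rm sym}(g)\le2E_{2^p}(g).$$

The first identity is the familiar duality for binomial mixtures and is included for comparison. The inequalities say that normality narrows the worst-case identified set by only a vanishing fraction beyond what symmetry achieves.

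Taking the supremum over 1-Lipschitz $g$ gives the largest Wasserstein distance between indistinguishable distributions of $\theta$. It is of order $2^{-p}$ for sym and gauss, compared with the order $1/p$ in [10]. For $g=\exp$, Bernstein's formula $E_D(\exp)=2^{1-D}e^\zeta/D!$, with some $|\zeta|\le1$, gives a numerical comparison. With four measurements, $W_{\rm ind}(\exp)>3\times10^{-4}$ while $W_{\rm sym}(\exp)<10^{-17}$.

## 4 Discussion

Under (A1)–(A4), we have determined to first order how many control measurements a relative effect requires. The answer depends on whether the errors are symmetric, and it does not depend on the fixed rank.

The term $D^{-D}$ in the lower bound relies on error distributions that vary across cells. We do not claim it for i.i.d. errors. Little variation is needed, however. Replacing $[1/2,1]$ by any fixed subinterval of positive length changes only the constants in Lemma 1.

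The upper bound uses (A3) and (A4), which [1] does not assume, and it relies on independence across outcomes. Its constants are large, so we draw no conclusion about the fifty states analyzed in [1]. The second-order term of the threshold for $r\ge2$ remains open, as does the case of growing rank.

# Appendix

## A Proof of Theorem 1

The proof has two parts. We construct indistinguishable populations and then embed them in the tensor. In this section, $\|\cdot\|$ denotes the total variation norm of a signed measure.

**Part I: Construction of indistinguishable populations**

**Lemma 1.** *Let $s_1,\dots,s_p\in[-1,1]$. Put $D=p+1$ for ind and $D=2^p$ for gauss. Let $\rho$ be a signed measure on $[-1,1]$ with $\|\rho\|=1$ that annihilates polynomials of degree less than $D$. Then there are two populations that give $(s_j\theta+\epsilon_j)_{j\le p}$ the same law and whose $\theta$-marginals differ by $2\rho/V$. Here $V=1$ for ind, and $1\le V\le1+Cp^22^{-p}$ for gauss, with $C$ absolute.*

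*Proof.* For ind, draw $\theta$ from $2\rho_+$ or $2\rho_-$, and let the $j$th measurement take the values $\pm1$ with mean $s_j\theta$. Then $\mathbb E\epsilon_j^{2m}\le4^{m-1}$, so (A1) holds. The probability of each outcome is a polynomial in $\theta$ of degree at most $p$, so the two laws agree.

For gauss we use three ingredients.

*A polynomial.* Define
$$Q(z,x)=\prod_{\sigma\in\{\pm1\}^p}\Big(z-\sum_j\sigma_js_jx_j\Big)=\sum_{|\alpha|\le D/2}q_\alpha z^{D-2|\alpha|}x^{2\alpha}.$$
The expansion holds because $Q$ is homogeneous of degree $D$ and even in each $x_j$. Pairing $\sigma$ with $-\sigma$ writes $Q$ as a product of $D/2$ factors $z^2-(\sum_j\sigma_js_jx_j)^2$. Hence
$$q_0=1,\qquad\sum_{|\alpha|=k}|q_\alpha|\le\binom{D/2}{k}p^{2k}.\tag{3}$$

*Primitives of $\rho$.* Let $\rho_0=\rho$. For $m<D$, let $\rho_{m+1}$ have density $-\rho_m([-1,\theta])$ on $[-1,1]$. By induction and Fubini's theorem, $\rho_m$ annihilates polynomials of degree less than $D-m$, and
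$$\int g'\,d\rho_{m+1}=\int g\,d\rho_m\quad\text{for Lipschitz }g.\tag{4}$$
Jackson's theorem [16] states that $E_l(g)\le C/l$ for 1-Lipschitz $g$. Taking $g'$ in (4) to be the sign of the density gives $\|\rho_{m+1}\|\le C\|\rho_m\|/(D-m)$. Since $D!/(D-m)!\ge(D/e)^m$, we obtain, with a larger $C$,
$$\|\rho_m\|\le(C/D)^m,\qquad m\le D.\tag{5}$$

*A smooth density for the variances.* Following the standard construction [17, §1.3], let $\psi$ be the density of $3/4+\sum_{l\ge1}U_l$. The $U_l$ are independent and uniform on $[-h_l,h_l]$, with $h_l=l^{-3/2}/12$. Then $\psi$ is smooth and supported in $[1/2,1]$. Differentiating the first $k$ convolution factors gives $\int|\psi^{(k)}|\le12^k(k!)^{3/2}$. Thus $\Psi(v)=\prod_j\psi(v_j)$ satisfies
$$\int|\partial^\alpha\Psi|\le12^k(k!)^{3/2},\qquad|\alpha|=k.\tag{6}$$

Now define a signed measure on pairs $(\theta,v)$ by
$$\mu=\sum_{|\alpha|\le D/2}(-2)^{|\alpha|}q_\alpha\;\rho_{2|\alpha|}\otimes\partial^\alpha\Psi(v)\,dv.$$
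Its $\theta$-marginal is $\rho$, because $\int\partial^\alpha\Psi=0$ for $\alpha\ne0$.

The characteristic function of $\bigotimes_j\mathcal N(s_j\theta,v_j)$ at $\xi$ is $\exp(z\theta+\frac12\sum_jv_jx_j^2)$, where $x=\mathrm i\xi$ and $z=\sum_js_jx_j$. By (4) and integration by parts in $v$, its integral against $\mu$ equals
$$Q(z,x)\int e^{z\theta}\,d\rho_D\int e^{\sum_jv_jx_j^2/2}\,\Psi(v)\,dv.$$
This is zero, since the factor of $Q$ with $\sigma=(1,\dots,1)$ vanishes. The measure $\mu$ has total mass zero, so $2\mu_+/\|\mu\|$ and $2\mu_-/\|\mu\|$ are the required populations, with $V=\|\mu\|\ge1$.

Finally, (3), (5), and (6) give
$$V\le1+\sum_{k=1}^{D/2}(Cp^2/D)^k\sqrt{k!}.$$
The ratio of consecutive terms is at most $Cp^2/\sqrt D$. For large $p$ this is below $1/2$, and the sum is at most $2Cp^2/D$. Enlarging $C$ covers the finitely many remaining $p$. ∎

**Part II: Reduction to two priors**

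Fix any $b_1,\dots,b_p$ in the unit ball. Let the never-treated $a_i$ cycle through the basis vectors $e_1,\dots,e_r$. For $N\ge rL$, their average outer product is at least $I_r/(2r)$, so (A3) holds. Unless stated otherwise, treated units have $a_i=e_1$ and errors are standard normal. Suppose an estimator has error at most $x$ with probability at least $9/10$ throughout the model.

First compare $b_{p+t}=0$ for all $t$ with $b_{p+t}=he_1$ for all $t$, where $h=(NT)^{-1/2}$. The Kullback–Leibler divergence is at most $1/2$. By Pinsker's inequality, the probability of any event differs by at most $1/2$ between the two cases. The values of $\Delta^*$ differ by at least $h/L$. Therefore
$$x\ge h/(2L).\tag{7}$$

Next choose a period $t_0$ containing at least $|\mathcal M|/T$ treated cells. Set $b_{p+t_0}=e_1$ and set the other target loadings to zero. For each unit treated at $t_0$, put $a_i=\theta_ie_1$. Draw $\theta_i$ and the unit's control error distributions, independently across units, from one of the two populations in Lemma 1. We apply the lemma with $s_j=\langle b_j,e_1\rangle$ and
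$$\rho=2^{-D}(\delta_{1/D}-\delta_{-1/D})^{*D}.$$
This measure has norm one, annihilates polynomials of degree less than $D$, and satisfies $\int e^\theta d\rho=\sinh(1/D)^D\ge D^{-D}$.

The observed target cells do not depend on the $\theta_i$, so the data have the same law under both priors. The two prior means of $\Delta^*$ differ by at least $2D^{-D}/(VTL)\ge cD^{-D}$. Each prior variance is at most $C/N$. By Chebyshev's inequality, the estimator lies within $x+CN^{-1/2}$ of each mean with probability at least $8/10$. These two events must intersect, so
$$2x+2CN^{-1/2}\ge cD^{-D}.$$
Combining this with (7) proves the theorem. ∎

## B Proof of Theorem 2

The proof has three parts. Parts I and II establish Lemma 2, which treats known loadings. Part III estimates the loadings.

For a polynomial $G$ on $\mathbb R^n$, let $[G]$ be the supremum of $\|G(x+\epsilon)\|_{L^2}$ over $x\in[-2,2]^n$ and errors satisfying (A1).

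**Lemma 2.** *Fix $\Gamma\ge1$ and $\eta\in(0,1)$. Let $w,c_1,\dots,c_n\in\mathbb R^r$ have length at most $\Gamma$. Suppose that, for all $\delta>0$, each ball of radius $\delta$ contains at most $\Gamma(\delta^rn+n^{2/3})$ of the $c_j$. Put $D_0=\lfloor(1-\eta)n\rfloor$ for ind and $D_0=\lfloor2^{(1-\eta)n}\rfloor$ for sym. For $n\ge C$, there is a polynomial $F$ such that, for all $u\in\mathbb R^r$ and all errors in the class,*
$$\mathbb EF\big((\langle c_j,u\rangle+\epsilon_j)_{j\le n}\big)=\sum_{d<D_0}\frac{\langle w,u\rangle^d}{d!},\tag{8}$$
*and*
$$[F]+\sum_j[\partial_jF]+\sum_{j,k}[\partial_j\partial_kF]\le C.\tag{9}$$
*Here $C$ depends only on $r,\Gamma,\eta,\beta,\nu$.*

In this section, $\|h\|$ denotes the sum of the absolute coefficients of a polynomial $h$. This norm is submultiplicative. Write $\ell_z(u)=\langle z,u\rangle$ and $\ell_j=\ell_{c_j}$. Put $\Gamma'=\sqrt r\,\Gamma$, so that $\|\ell_j\|,\|\ell_w\|\le\Gamma'$, and put $\gamma=\eta/4$.

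**Part I: Decomposition along the columns**

We claim the following for large $n$. If $S\subset\{1,\dots,n\}$ has $|S|\ge\gamma n$, then every homogeneous $h$ of degree $d\ge1$ can be written as
$$h=\sum_{j\in S}\ell_j^{\,k}h_j,\qquad k=d-\lfloor\gamma d\rfloor,\qquad\sum_j\|h_j\|\le C_1^d\|h\|.\tag{10}$$
The $h_j$ are homogeneous of degree $d-k$. Neither $C_1$ nor the required size of $n$ depends on $d$ or $S$.

Let $\delta\le r^{-1/2}$ be chosen below, and let $U$ be the union of the balls of radius $\delta$ around the $c_j$, $j\in S$. Take a maximal subfamily of centers with pairwise distances greater than $2\delta$. The balls of radius $2\delta$ around them cover all the centers. Once $n^{-1/3}\le(2\delta)^r$, the subfamily therefore has at least $\gamma/\{2\Gamma(2\delta)^r\}$ members. Their balls of radius $\delta$ are disjoint, so the volume of $U$ is bounded below *independently of $\delta$*.

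The Brudnyi–Ganzburg inequality [18] states that, for a convex body $\mathcal V\subset\mathbb R^r$, a measurable $U\subset\mathcal V$, and a polynomial $P$ of degree at most $d$,
$$\sup_{\mathcal V}|P|\le\big(4r\operatorname{vol}\mathcal V/\operatorname{vol}U\big)^d\sup_U|P|.$$
Also, each coefficient of $P$ is at most $(1+\sqrt2)^{rd}\sup_{[-1,1]^r}|P|$ in absolute value. This follows from Bernstein's growth inequality [16] in each variable and Cauchy's estimate. Taking $\mathcal V=[-\Gamma-1,\Gamma+1]^r$, each coefficient is therefore at most $C_0^d\sup_U|P|$, where $C_0\ge1$ is independent of $\delta$.

Let $\Lambda$ be a linear functional on homogeneous polynomials of degree $d$, and set
$$|\Lambda|=\max_{|\alpha|=d}|\Lambda(u^\alpha)|,\qquad\Lambda_*=\max_{j\in S,\ |\alpha|=d-k}|\Lambda(\ell_j^ku^\alpha)|.$$
The polynomial $P(z)=\Lambda(\ell_z^d)$ has coefficients $\binom d\alpha\Lambda(u^\alpha)$, so $|\Lambda|\le C_0^d\sup_U|P|$.

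For $z=c_j+v$ with $|v|\le\delta$, expand $\ell_z^d=\sum_l\binom dl\ell_j^{d-l}\ell_v^l$. The terms with $l\le d-k$ are divisible by $\ell_j^k$. The other terms have $l>\gamma d$. Consequently,
$$|\Lambda|\le(2\Gamma'C_0)^d\left\{\Lambda_*+(\sqrt r\,\delta)^{\gamma d}|\Lambda|\right\}.$$
Choose $\delta$ so that $2\Gamma'C_0(\sqrt r\,\delta)^\gamma\le1/2$. Then $|\Lambda|\le C_1^d\Lambda_*$ with $C_1=4\Gamma'C_0$. By the separating hyperplane theorem, $h$ lies in $C_1^d\|h\|$ times the convex hull of the polynomials $\pm\ell_j^ku^\alpha$. This proves (10).

When $d=1$, the $h_j$ are scalars. By Carathéodory's theorem, at most $r+1$ of them need be nonzero.

**Part II: Unbiased polynomials and their moments**

Let $X_j=\ell_j(u)+\epsilon_j$. For homogeneous $h$ of degree $d$, we construct a homogeneous polynomial $f_{h,S}$ of degree $d$ in $(x_j)_{j\in S}$ with $\mathbb Ef_{h,S}(X)=h(u)$. For $d=0$, take $f_{h,S}=h$.

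*The class ind.* Suppose $d\ge1$ and $|S|\ge\gamma n+d$. Write $h=\sum_{a=1}^ru_ag_a$ with $\sum_a\|g_a\|=\|h\|$. By (10), $u_a=\sum_{j\in S}\alpha_{aj}\ell_j$ with $\sum_j|\alpha_{aj}|\le C_1$. Define
$$f_{h,S}=\sum_{a,j}\alpha_{aj}\,x_j\,f_{g_a,S\setminus\{j\}}.$$
By induction and independence, this polynomial is unbiased and multilinear, with norm at most $C_1^d\|h\|$.

Set $F=\sum_{d<D_0}f_{\ell_w^d,\{1,\dots,n\}}/d!$, which satisfies (8). A multilinear monomial $G$ of degree at most $d$ has $[G]\le(2+\nu)^d$. The left side of (9) is therefore at most
$$\sum_{d\ge0}(1+d+d^2)\frac{\{C_1\Gamma'(2+\nu)\}^d}{d!}<\infty.$$

*The class sym.* Let $\lambda=2/(1+\gamma)$. We construct $f_{h,S}$ whenever $|S|\ge\gamma n+m$ and $d<\lambda^m$, by induction on $m$. The case $m=0$ has $d=0$. For $d\ge1$, use (10) and define
$$f_{h,S}=\sum_{j\in S}\ \sum_{l\le k/2}\kappa_{kl}\,x_j^{k-l}\,f_{\ell_j^lh_j,\ S\setminus\{j\}}.$$
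The degree of $\ell_j^lh_j$ is at most $d-k/2\le d/\lambda<\lambda^{m-1}$, so the recursion is valid. Independence and (1) give $\mathbb Ef_{h,S}(X)=\sum_j\ell_j(u)^kh_j(u)=h(u)$. Define $A$ by $A^{1-1/\lambda}=\sqrt3\,\Gamma'C_1$. The same induction gives
$$\|f_{h,S}\|\le(\sqrt3\,\Gamma'C_1)^dA^{d/\lambda}\|h\|=A^d\|h\|.\tag{11}$$

Under (A1), the $d$th moments can grow like $d!$, so (11) alone does not control the exponential series. We therefore make the first application of (1) to an average with small noise.

Let $s$ be an integer constant chosen below. Apply (10) to $\ell_w$ a total of $s$ times, each time deleting the at most $r+1$ indices used, and average the results. This gives a linear form $y(x)=\sum_j\alpha_jx_j$ in at most $s(r+1)$ coordinates, with
$$\sum_j\alpha_jc_j=w,\qquad\sum_j|\alpha_j|\le C_1\Gamma',\qquad\max_j|\alpha_j|\le C_1\Gamma'/s.$$
Let $S$ contain the remaining indices and put $m=\lfloor(1-2\gamma)n\rfloor$. For large $n$, we have $|S|\ge\gamma n+m$. We also have $\lambda^m\ge D_0$, since $\lambda^{1-2\gamma}>2^{1-\eta}$. Define
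$$F=\sum_{d<D_0}\frac1{d!}\sum_{l\le d/2}\kappa_{dl}\,y^{d-l}f_{\ell_w^l,S}.$$
The variable $y(X)$ is symmetric about $\langle w,u\rangle$ and independent of $(X_j)_{j\in S}$. Thus (1) gives (8).

It remains to prove (9). The constants in this argument do not depend on $s$. Fix $d\ge1$. By (11), the inner sum in $F$ is a linear combination, with total absolute weight at most $C^d$, of products of $d-l$ copies of $y$ and $l\le d/2$ coordinates. For $x\in[-2,2]^n$, (A1) gives $\|x_j+\epsilon_j\|_{L^{2d}}\le Cd$. Bernstein's inequality [19, §2.8], in moment form, gives
$$\Big\|\sum_j\alpha_j\epsilon_j\Big\|_{L^{2d}}\le C\big(\sqrt d\,|\alpha|_2+d\,|\alpha|_\infty\big).$$
Hence $\|y(x+\epsilon)\|_{L^{2d}}\le C(1+d/s)$.

Since $1+d/s\le2d$ and $l\le d/2$, Hölder's inequality bounds the $L^2$ norm of each product by $C^d\{2d(1+d/s)\}^{d/2}$. The same bound holds after deleting factors. Differentiating and summing over the index of differentiation multiplies the total weight by at most $Cd$. As $d!\ge(d/e)^d$, degree $d$ contributes at most
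$$\{C_2(1/d+1/s)\}^{d/2}$$
to (9). Choosing $s\ge4C_2$ makes these terms summable and proves Lemma 2. ∎

**Part III: Estimation of the loadings**

Retain the target columns and the first $q=\min(p,\lceil\log N\rceil)$ control columns. Write $B_I$ for the matrix with rows $b_j^\top$, $j\in I$. All probability bounds below are uniform over the model.

*Reference columns exist.* Within the unit ball, the $\delta$-neighborhood of a hyperplane is covered by $C\delta^{1-r}$ balls of radius $\delta$. By (A4), it contains at most $C(\delta q_1+\delta^{1-r}q_1^{2/3})$ of the first $q_1$ loadings. For suitable constants $\delta$ and $q_1>4r$, this is at most $q_1/2$. We can therefore select $r$ loadings, each at distance at least $\delta$ from the span of its predecessors, and then select $r$ others in the same way. When $q\ge q_1$, this gives disjoint sets $I_0,J_0$ with $\sigma_{\min}(B_{I_0}),\sigma_{\min}(B_{J_0})\ge c$.

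*The pilot estimates.* Assign the $N_0$ never-treated units to $H_1$ and $H_2$ by fair coin flips. For $k=1,2$, define
$$\Sigma^{(k)}=\frac1{N_0}\sum_{i\in H_k}a_ia_i^\top,\qquad G^{(k)}_{jj'}=\frac1{N_0}\sum_{i\in H_k}X_{ij}X_{ij'}.$$
By Chebyshev's inequality, both $\Sigma^{(k)}$ are at least $I_r/(4L)$ with probability $1-O(1/N)$. Condition on such a split. For $j\ne j'$, the entry $G^{(k)}_{jj'}$ has mean $b_j^\top\Sigma^{(k)}b_{j'}$ and variance at most $C/N$. With probability $1-O(q^2N^{-1/3})$, all off-diagonal entries of $G^{(1)}$ are within $N^{-1/3}$ of their means. Condition also on data from $H_1$ with this property.

Choose disjoint $r$-sets $I,J\subset\{1,\dots,q\}$ maximizing $\sigma_{\min}(G^{(1)}_{JI})$. Comparison with $I_0,J_0$ gives $\sigma_{\min}(B_J\Sigma^{(1)}B_I^\top)\ge c$ for large $N$. Hence $B_I$ and $B_J$ have bounded inverses. Put $u_i=B_Ia_i$ and $c_j=B_I^{-\top}b_j$. Then
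$$\mathbb EX_{iI}=u_i,\qquad\mathbb EX_{ij}=\langle c_j,u_i\rangle,\qquad B_J\Sigma^{(k)}b_j=(B_J\Sigma^{(k)}B_I^\top)c_j.$$

For retained columns $j\notin I\cup J$, set
$$\tilde c_j=(G^{(1)}_{JI})^{-1}G^{(1)}_{Jj},\qquad\hat c_j=(G^{(2)}_{JI})^{-1}G^{(2)}_{Jj}.$$
Round $\tilde c_j$ to the grid $N^{-1}\mathbb Z^r$, so that all subsequent choices are measurable. There is an event $\mathcal E$ of probability $1-O(1/N)$ on which $G^{(2)}_{JI}$ has bounded inverse. Using $\hat c_j-c_j=(G^{(2)}_{JI})^{-1}(G^{(2)}_{Jj}-G^{(2)}_{JI}c_j)$ and its analogue for $H_1$, we obtain
$$|\tilde c_j-c_j|\le CN^{-1/3},\qquad\mathbb E\big[|\hat c_j-c_j|^2\mathbf 1_{\mathcal E}\big]\le C/N.\tag{12}$$

If $\tilde c_j$ lies within $\delta$ of $z$, then $b_j$ lies within $C(\delta+N^{-1/3})$ of $B_I^\top z$. Since $qN^{-1/3}\le q^{2/3}$, assumption (A4) shows that the $n=q-2r$ control vectors $\tilde c_j$ satisfy the hypothesis of Lemma 2 for a constant $\Gamma$. Apply the lemma with $w=\tilde c_{p+t}$ and with $\eta/2$ in place of $\eta$. This defines $F_t$, and hence $\widehat Y_{it}$ in (2). On samples where any step is undefined, the estimator returns zero.

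*The error of the imputations.* Fix $i\notin H_1$. Let $\overline Y_{it}$ be (2) with $c_j$ in place of $\hat c_j$. The vector $X_{iI}$ is independent of the arguments of $F_t$. By (9), (12), and the Cauchy–Schwarz inequality,
$$\mathbb E\overline Y_{it}^2\le C,\qquad\mathbb E\big[|\widehat Y_{it}-\overline Y_{it}|\mathbf 1_{\mathcal E}\big]\le CN^{-1/2}.\tag{13}$$

Put $\phi(x)=\mathbb EF_t(x+\epsilon_i)$, $x_j=\langle c_j,u_i\rangle$, $\tilde x_j=\langle\tilde c_j,u_i\rangle$, and $\tilde\theta=\langle\tilde c_{p+t},u_i\rangle$. The differences $\tilde x_j-x_j$ and $\tilde\theta-\theta_{it}$ are $O(N^{-1/3})$, and all these points lie in $[-2,2]$. Taylor's theorem, (9), and then (8) give
$$\begin{aligned}
\mathbb E\overline Y_{it}&=\phi(x)(1+\theta_{it}-\tilde\theta)+\sum_j\partial_j\phi(x)(\tilde x_j-x_j)\\
&=\phi(\tilde x)(1+\theta_{it}-\tilde\theta)+O(N^{-2/3})\\
&=e^{\theta_{it}}+O\big(N^{-2/3}+2^{D_0}/D_0!\big).
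\end{aligned}$$

The $\overline Y_{it}$ are independent across $i$. Combining the last display with (13), any fixed weights $|\omega_i|\le C/N$ satisfy
$$\mathbb E\Big[\Big|\sum_{i\notin H_1}\omega_i(\widehat Y_{it}-e^{\theta_{it}})\Big|\mathbf 1_{\mathcal E}\Big]\le C\left\{N^{-1/2}+(2e/D_0)^{D_0}\right\}.\tag{14}$$
If $q=p$, then $(2e/D_0)^{D_0}\le D^{-D}$ for large $p$, because $D_0$ was defined with $\eta/2$. If $q=\lceil\log N\rceil$, then $(2e/D_0)^{D_0}\le N^{-1/2}$ for large $N$. For each $t$, take $\omega_i=1/(|\mathcal M|Y^1_{it})$ on treated cells and zero elsewhere. Summing over $t$ and applying Markov's inequality proves the main assertion of Theorem 2.

*The rank-one case.* If $r=1$ and $|b_j|\ge1/L$, any two control columns can serve as $I_0,J_0$, and the control coefficients $\tilde c_j$ are bounded away from zero. Then (10) holds with $k=d$ for every nonempty $S$, using a single column. The construction for sym in Part II therefore runs with $\gamma=0$, $\lambda=2$, and $m=n-s$. It gives (8), (9), and (14) with $D_0=2^{q-2-s}$. For large $D_0$ we have $(2e/D_0)^{D_0}\le(D_0/2)^{-D_0/2}$, which proves the last assertion. ∎

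## C Proofs of Proposition 1 and Theorem 3

**Proposition 1, upper bound.** In the spirit of the smearing estimator [20], set
$$\hat m_t=\frac{\sum_{i\in H_2}Y^0_{it}}{\sum_{i\in H_2}\widehat Y_{it}},$$
and impute $Y^0_{it}$ by $\hat m_t\widehat Y_{it}$. The lower bound on $\Sigma^{(2)}$ implies $|H_2|\ge cN$. Write $\varepsilon=N^{-1/2}+D^{-D}$, which is small for large $N$ and $p$. Let $\bar e_t\ge1/e$ be the average of $e^{\theta_{it}}$ over $H_2$.

After division by $|H_2|$, the numerator is $m_t\bar e_t+O_P(N^{-1/2})$ by (A5). The denominator is $\bar e_t+O_P(\varepsilon)$ by (14). Since $m_t\le\sqrt L$, it follows that $\hat m_t=m_t+O_P(\varepsilon)$. Assumption (A5) also gives
$$\Delta+1=\frac1{|\mathcal M|}\sum_{(i,t)\in\mathcal M}\frac{m_te^{\theta_{it}}}{Y^1_{it}}+O_P(N^{-1/2}).$$
Applying (14) in each period completes the upper bound.

**Proposition 1, lower bound.** All target errors in Appendix A are standard normal, so (A5) holds there. When the target loadings are zero, $\Delta+1$ is independent of the data. It is a sum of $|\mathcal M|\asymp N$ independent lognormal variables with weights of order $1/N$. By the Berry–Esseen theorem, for large $N$ every interval of length $cN^{-1/2}$ contains it with probability at most $1/2$. This replaces (7). Under the two priors of Appendix A, the means of $\Delta$ still differ by at least $cD^{-D}$ and the variances are at most $C/N$. The rest of that argument is unchanged. ∎

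**Theorem 3.** Put $D=p+1$ for ind and $D=2^p$ otherwise. By Subsection 2.1, every polynomial in $\theta$ of degree less than $D$ has an unbiased polynomial estimator, which is integrable by (A1). Two populations with the same law of $X$ therefore agree on the mean of every such polynomial. This gives $W_{\mathsf C}(g)\le2E_D(g)$.

If $E_D(g)>0$, the Hahn–Banach and Riesz theorems provide a signed measure $\rho$ of total variation norm one that annihilates these polynomials and has $\int g\,d\rho=E_D(g)$. Lemma 1 with $s_j=1$ then gives $W_{\mathsf C}(g)\ge2E_D(g)/V$ for ind and gauss. Finally, $W_{\rm gauss}(g)\le W_{\rm sym}(g)$ because the classes are nested. ∎
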